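# CORRECTING NEAR THE KINKS: FASTER CONTEXTUAL STOCHASTIC BILEVEL OPTIMIZATION WITH CONSTRAINED LOWER LEVELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Existing guarantees for general contextual stochastic bilevel optimization (CSBO) require a smooth, unconstrained lower level. In that setting, randomized correction with a fixed probability (RCSL-GA) reaches $\mathbb E\|\nabla F(\widehat x)\|^2\le\epsilon^2$ with $\widetilde{\mathcal O}(\epsilon^{-6})$ first-order and $\widetilde{\mathcal O}(\epsilon^{-4})$ second-order calls, and multilevel Monte Carlo needs $\widetilde{\mathcal O}(\epsilon^{-4})$ of each. We improve these bounds while allowing convex constraints and nonsmooth regularizers, which make the hypergradient of an individual context discontinuous. Our method, margin-adaptive randomized correction (MARC), sets each correction probability from the estimated distance between the context and a kink of its proximal map. If a fraction $\mathcal O(t)$ of contexts lies within distance $t$ of a kink, MARC uses $\widetilde{\mathcal O}(\epsilon^{-3})$ contexts, upper-level gradients and second-order calls, and $\widetilde{\mathcal O}(\epsilon^{-3}+\sigma^2\epsilon^{-4})$ lower-level gradients of conditional variance $\sigma^2$. The guarantee is for the original objective, without perturbation or relaxed stationarity. The margin condition is automatic for smooth unconstrained lower levels. It also holds for every semialgebraic convex constraint when the lower objective contains a bounded random linear term with an unknown bounded density. We give rates for every margin exponent $\nu\in(0,1]$, show that our hypergradient estimator is optimal up to logarithms for each $\nu$, and prove that sample sizes chosen independently of the data lose a factor $1/\epsilon$.

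## 1 INTRODUCTION

In contextual stochastic bilevel optimization (Hu et al., 2023), one upper-level decision is evaluated against a population of lower-level problems. We study the composite form

$$
\begin{aligned}
\min_{x\in\mathbb R^{d_x}}\quad &F(x):=\mathbb E_{\xi}\mathbb E_{\eta|\xi}\big[f(x,y^\star(x;\xi);\eta,\xi)\big],\\
\text{where}\quad &y^\star(x;\xi):=\operatorname*{argmin}_{y\in\mathbb R^{d_y}}\ \mathbb E_{\eta|\xi}[g(x,y;\eta,\xi)]+h_\xi(x,y).
\end{aligned}\tag{1}
$$

The loss $g$ is smooth and strongly convex in $y$, while $F$ may be nonconvex. The known convex function $h_\xi(x,\cdot)$ encodes constraints or nonsmooth regularization. Standard CSBO is the case $h_\xi\equiv0$.

For that case, Anonymous (2027, Theorem 3 and Corollary 4) analyze RCSL-GA, which refines a sampled context with a fixed probability and reweights the result. It finds an $\epsilon$-stationary point with $\widetilde{\mathcal O}(\epsilon^{-4}+\sigma^2\epsilon^{-6})$ first-order and $\widetilde{\mathcal O}(\epsilon^{-4})$ second-order calls. That paper leaves open how to adapt the correction probability, how to refine more cheaply, and how to handle constraints.

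These three problems are linked. Under constraints, the hypergradient of a context jumps when its active set changes. A small lower-level error can then cause an error of order one, and the mean-square smoothness needed for variance reduction is lost. However, only contexts close to such a change are affected. We therefore ask:

*Can a method find the few contexts that need an accurate solve, and thereby solve constrained CSBO as fast as unconstrained CSBO?*

We answer affirmatively under a margin condition on the context distribution. Our contributions are the following.

- We give conditions under which (1) is differentiable although its individual contexts are not. We verify them for semialgebraic convex $h_\xi$ under random linear costs, without a constraint qualification.
- We prove that estimating one hypergradient under margin exponent $\nu$ requires $\Omega(\epsilon^{-2/\nu})$ conditional samples. It requires $\Omega(\epsilon^{-1-2/\nu})$ if sample sizes are independent of the data, as they are in RCSL-GA and RT-MLMC.
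- We construct a margin-adaptive correction that attains the first bound up to logarithms. It also splits the discontinuous hypergradient into levels that are each mean-square Lipschitz.
- We obtain the complexities in Table 1. The case $\nu=1$ includes standard CSBO. There the first-order bound of RCSL-GA improves by $\epsilon^{-2}$, and the second-order bounds of both RCSL-GA and RT-MLMC improve by $\epsilon^{-1}$.

**Table 1:** Expected calls for $\mathbb E\|\nabla F(\widehat x)\|^2\le\epsilon^2$, up to logarithms and problem constants.

| Method | Lower level | First-order | Second-order |
|---|---|---|---|
| RCSL-GA (Anonymous, 2027) | $h_\xi\equiv0$ | $\epsilon^{-4}+\sigma^2\epsilon^{-6}$ | $\epsilon^{-4}$ |
| FFO-RT-MLMC (Yang et al., 2025) | $h_\xi\equiv0$ | $\epsilon^{-6}$ | none |
| RT-MLMC (Hu et al., 2023) | $h_\xi\equiv0$ | $\epsilon^{-4}$ | $\epsilon^{-4}$ |
| **MARC** | composite, $\nu=1$ | $\epsilon^{-3}+\sigma^2\epsilon^{-4}$ | $\epsilon^{-3}$ |
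| **MARC** | composite, $0<\nu\le1$ | $\epsilon^{-2-1/\nu}+\sigma^2\epsilon^{-1-3/\nu}$ | $\epsilon^{-3}+\epsilon^{-1-1/\nu}$ |

## 2 RELATED WORK

**Stochastic bilevel optimization.** With a single unconstrained lower problem, randomized Neumann series estimate the hypergradient (Ghadimi & Wang, 2018), and variance reduction gives $\widetilde{\mathcal O}(\epsilon^{-3})$ complexity (Khanduri et al., 2021). This is the optimal exponent for single-level problems under mean-square smoothness (Arjevani et al., 2023). Our outer recursion is that of SARAH, SPIDER and SpiderBoost (Nguyen et al., 2017; Fang et al., 2018; Wang et al., 2019), run separately at each level.

**Contextual stochastic bilevel optimization.** Hu et al. (2023) obtain $\widetilde{\mathcal O}(\epsilon^{-4})$ by multilevel Monte Carlo (MLMC), and Yang et al. (2025) give a first-order counterpart. Hu et al. (2024) study MLMC gradient methods more generally, including variance-reduced versions. Şen et al. (2026) obtain $\mathcal O(\epsilon^{-4})$ for smooth multistage compositions. Bouscary et al. (2026) reach $\widetilde{\mathcal O}(\epsilon^{-3})$ when the response map has a suitable basis expansion in the context. We assume no such expansion.

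**Constrained lower levels.** For one linearly constrained lower problem, Kornowski et al. (2024) study $(\delta,\epsilon)$-Goldstein stationarity. Khanduri et al. (2025) add a random linear term to obtain differentiability. They reach a Goldstein point in $\widetilde{\mathcal O}(\delta^{-1}\epsilon^{-4})$ iterations, assuming that each approximate solve identifies the active set. Phan & Wang (2025) report $\widetilde{\mathcal O}(\delta^{-1}\epsilon^{-5})$ with stochastic first-order oracles, and Hong & Grigas (2026) treat a barrier-smoothed objective. These works use other stationarity criteria and no margin condition, so their results are not special cases of ours. We differentiate the proximal fixed-point equation as in Grazzi et al. (2024), whose bounds also contain the reciprocal of the distance to nonsmoothness.

**Adaptive nested simulation.** Spending inner samples only near a discontinuity is due to Broadie et al. (2011). Giles & Haji-Ali (2019) and Haji-Ali et al. (2022) combine it with MLMC, and Crépey et al. (2024) apply it to stochastic approximation of value-at-risk. Giles (2023) surveys these methods and the smoothing of discontinuities. Our margin condition has the form of Mammen & Tsybakov (1999).

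**Relation to our work.** We use inverse-probability correction as in RCSL-GA, telescoping as in RT-MLMC, and screening as in nested simulation. The additional step is to damp each level near the kinks at that level's own resolution. A single correction probability then controls the cost, the variance and the mean-square Lipschitz constant of the level. This permits variance reduction despite the discontinuities.

## 3 FROM SMOOTH TO COMPOSITE CSBO: KINKS AND MARGINS

Write $f_\xi:=\mathbb E_{\eta|\xi}f$, $G_\xi:=\mathbb E_{\eta|\xi}g$, $H_\xi:=\nabla^2_{22}G_\xi$ and $A_\xi:=\nabla^2_{12}G_\xi\in\mathbb R^{d_x\times d_y}$. An algorithm may draw contexts, draw conditional samples for a context, and evaluate one sample at several points. It knows $h_\xi$ but learns about $\mathbb P_{\eta|\xi}$ only by sampling. A first-order call is one partial gradient of one sample. A second-order call is one product of a sample Hessian block with a vector. All maps are assumed measurable.

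**Assumption 1.** *There is a convex set $\mathcal U\subseteq\mathbb R^{d_x+d_y}$ containing all points $(x,y^\star(x;\xi))$ and all points the algorithm can query, such that the following hold uniformly in $\xi$.*

*(i) Each sample $g$ is twice continuously differentiable and $\mu$-strongly convex in $y$. On $\mathcal U$, $\|\nabla^2g\|\le L_{g,1}$ and $\nabla^2g$ is $L_{g,2}$-Lipschitz.*

*(ii) Each sample $f$ is continuously differentiable. For $z,z'\in\mathcal U$,*
$$\mathbb E_{\eta|\xi}\|\nabla f(z)\|^2\le L_{f,0}^2,\qquad \mathbb E_{\eta|\xi}\|\nabla f(z)-\nabla f(z')\|^2\le L_{f,1}^2\|z-z'\|^2.$$

*(iii) These derivatives commute with $\mathbb E_{\eta|\xi}$, and $\mathbb E_{\eta|\xi}\|\nabla_2g-\nabla_2G_\xi\|^2\le\sigma^2$ on $\mathcal U$.*

*(iv) Each $h_\xi(x,\cdot)$ is proper, closed and convex. The objective $F$ is finite, and $\Delta:=F(x_0)-\inf F<\infty$.*

The convention on $\mathcal U$ is that of Anonymous (2027), applied to the queries of our algorithm. Since we do not require $g$ to be Lipschitz, $\mathcal U$ may be the whole space. Set

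$$\tau:=\frac1{2L_{g,1}},\qquad q:=1-\mu\tau\in[\tfrac12,1),\qquad \kappa:=\frac1{1-q}.\tag{2}$$

### 3.1 The Margin of a Context

Let $\Pi_\xi(x,w):=\operatorname{prox}_{\tau h_\xi(x,\cdot)}(w)$. As in the normal-map formulation of Robinson (1992), we work with the point to which the proximal map is applied:

$$w^\star(x;\xi):=y^\star-\tau\nabla_2G_\xi(x,y^\star),\qquad u^\star(x;\xi):=(x,w^\star(x;\xi)).\tag{3}$$

Lower-level optimality reads $y^\star=\Pi_\xi(u^\star)$.

**Assumption 2.** *(i) The map $\Pi_\xi$ is $L_{\Pi,0}$-Lipschitz in $x$, and a known $w_0$ satisfies $\|w_0-w^\star(x_0;\xi)\|\le R$ for all $\xi$.*

*(ii) There is a known $1$-Lipschitz function $r_\xi:\mathbb R^{d_x+d_y}\to[0,1]$ such that $\Pi_\xi$ is differentiable on $\{r_\xi>0\}$ and, for $u,u'$ in this set,*
$$r_\xi(u)\,\|\mathrm D\Pi_\xi(u)-\mathrm D\Pi_\xi(u')\|\le L_{\Pi,1}\|u-u'\|.\tag{4}$$

*(iii) For some $\Gamma\ge1$ and $\nu\in(0,1]$, the margin $\rho(x;\xi):=r_\xi(u^\star(x;\xi))$ satisfies*
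$$\mathbb P_\xi\big(\rho(x;\xi)\le t\big)\le(\Gamma t)^\nu\qquad\text{for all }x\text{ and all }t>0.\tag{5}$$

The function $r_\xi$ measures the distance to a kink of the known map $\Pi_\xi$. The margin itself is unknown, because it depends on the exact lower solution. Evaluating $\Pi_\xi$, $\mathrm D\Pi_\xi$ and $r_\xi$ uses no data and is not counted as an oracle call.

If $h_\xi\equiv0$, parts (ii) and (iii) hold with $r_\xi\equiv1$ and $\Gamma=\nu=1$. If $g$ is also $L_{g,0}$-Lipschitz on $\mathcal U$, as assumed for RCSL-GA, strong convexity gives part (i) with $R=L_{g,0}/\mu$. Assumption 2 therefore adds nothing in that setting. The next result gives constrained examples.

**Proposition 1 (Semialgebraic lower levels).** *Let Assumption 1 hold, and let $h_\xi(x,y)=h(\beta_\xi,y-E_\xi x)$. Here $h$ has a semialgebraic epigraph, each $h(\beta,\cdot)$ is proper, closed and convex, and $\|E_\xi\|\le\bar E$.*

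*(i) One may take $L_{\Pi,0}=\bar E$, and Assumption 2(ii) holds with $L_{\Pi,1}=4d_y^{3/2}(1+\bar E)$.*

*(ii) Suppose that $\xi=(\xi_0,c)$, that $(\beta_\xi,E_\xi)$ depends only on $\xi_0$, and that $G_\xi(x,y)=G^0_{\xi_0}(x,y)-\langle c,y\rangle$. Suppose that, given $\xi_0$, the vector $c$ has a density supported in a fixed ball with $L^s$ norm at most $\varrho$, where $s\in(1,\infty]$. Then Assumption 2(iii) holds with $\nu=1-1/s$.*

*(iii) In the setting of (ii), let $h_\xi$ be a box indicator or a weighted $\ell_1$ norm, with $E_\xi=0$. If the coordinates of $c$ are independent given $\xi_0$, with densities at most $\varrho$, then one may take $L_{\Pi,1}=\nu=1$ and $\Gamma=\max\{1,8d_y\varrho/\tau\}$.*

The proof is in Appendix C.1. The class includes polyhedra, second-order and semidefinite cones, and group and nuclear norms. The algorithm need not observe $c$ or know its density, and the density need not be continuous. In part (ii), $\Gamma$ may be exponential in $d_y$.

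### 3.2 The Hypergradient

For $u=(x,w)$ with $r_\xi(u)>0$, split $\mathrm D\Pi_\xi(u)=(Q,P)$ into its $x$- and $w$-blocks. With all derivatives of $f_\xi$ and $G_\xi$ evaluated at $\bar u:=(x,\Pi_\xi(u))$, define

$$\psi_\xi(u):=\nabla_1f_\xi+(Q^\top-\tau A_\xi P^\top)\big(I-(I-\tau H_\xi)P^\top\big)^{-1}\nabla_2f_\xi.\tag{6}$$

**Proposition 2 (Differentiability).** *Under Assumptions 1 and 2, $F$ is differentiable and $\nabla F(x)=\mathbb E_\xi\psi_\xi(u^\star(x;\xi))$.*

The proof is in Appendix C.2. For $Q=0$ and $P=I$, (6) is the usual expression $\nabla_1f_\xi-A_\xi H_\xi^{-1}\nabla_2f_\xi$.

### 3.3 The Cost of Data-Independent Correction

Consider the scalar instance

$$f=2y-x,\qquad g=\tfrac12(y-x-\eta)^2,\qquad \eta\mid\xi\sim\mathcal N(\xi,1),\qquad y\ge0.\tag{7}$$

Here $y^\star=[x+\xi]_+$, so a context contributes $F_\xi(x)=|x+\xi|+\xi$. If $\xi$ is deterministic, then $|F'|=1$ wherever the derivative exists. Some condition on the context distribution is thus needed for gradient stationarity to be attainable.

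Now let $\xi$ be uniform on $[-\frac12,\frac12]$, so that $F'(x)=2x$ on this interval. Projecting the lower iterates while keeping the unconstrained hypergradient formula gives the constant direction $1$, which drives $x$ to $-\infty$. The correct derivatives satisfy $\mathbb E|F_\xi'(x)-F_\xi'(x')|^2=4|x-x'|$ on the interval, so they are not mean-square Lipschitz. Finally, the sample sizes must depend on the data.

**Theorem 3 (Lower bounds for hypergradient estimation).** *Let $\nu\in(0,1]$ and $\epsilon\in(0,\frac14]$. There are two context distributions for (7) that satisfy Assumptions 1 and 2, with constants independent of $\epsilon$, for which the following holds. If an estimator of $F'(0)$ has mean-square error at most $\epsilon^2$ under both, then under one of them its expected number of conditional samples is*

*(i) at least $\frac12(4\epsilon)^{-2/\nu}$;*

*(ii) at least $\frac12(4\epsilon)^{-1-2/\nu}$, if the possibly random sample sizes of the contexts are chosen independently of the contexts and observations.*

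The proof is in Appendix C.3. Part (ii) covers any fixed correction probability and any fixed distribution of MLMC levels, however the samples are processed.

## 4 MARGIN-ADAPTIVE RANDOMIZED CORRECTION

### 4.1 Adaptive Correction Principle

Define resolutions and the corresponding margin probabilities by

$$t_\ell:=2^{-\ell}/\Gamma,\qquad p_\ell:=2^{-\nu\ell},\qquad \ell=0,\dots,L.\tag{8}$$

Replacing $r_\xi$ by $\min\{r_\xi,t_0\}$ preserves Assumption 2, so we assume $r_\xi\le t_0$ from now on.

Appendix A gives two subroutines. The solver $\mathsf{Solve}(x,\xi,a)$ returns a point $u=(x,w)$ within root-mean-square distance $a$ of $u^\star(x;\xi)$. The direction $\widehat\psi_\xi(u)$ is an unbiased estimate of (6) with constant expected cost. With $u_\ell(x):=\mathsf{Solve}(x,\xi,t_\ell)$, set

$$\Psi_\ell(u):=\min\Big\{1,\frac{r_\xi(u)}{t_\ell}\Big\}\widehat\psi_\xi(u),\qquad C_\ell(x):=\Psi_\ell(u_\ell(x))-\Psi_{\ell-1}(u_{\ell-1}(x)).\tag{9}$$

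We put $\Psi_\ell(u)=0$ when $r_\xi(u)=0$, and omit the second term of $C_0$. The damping factor makes $\Psi_\ell$ continuous across kinks. The means of the $C_\ell$ telescope, so only the finest level contributes bias.

For a context with margin $\rho$, the correction $C_\ell$ has root-mean-square size $\mathcal O(\min\{1,t_\ell/\rho\})$. We aim to compute it with about this probability. Algorithm 1 estimates $\rho$ by solves of increasing accuracy and stops once the context appears far from a kink.

> **Algorithm 1** Level-$\ell$ correction at $x$, or at a pair $(x,x')$
>
> 1. Draw a fresh context $\xi$.
> 2. For $j=0,\dots,\ell-1$, compute $\widehat u_j=\mathsf{Solve}(x,\xi,\sqrt{t_jt_\ell})$ with fresh samples. Stop at the first $j$ with $r_\xi(\widehat u_j)>2t_j$ and set $J=j$. If there is no such $j$, set $J=\ell$.
> 3. Set $\pi=t_\ell/t_J$ and draw $Z\sim\mathrm{Bernoulli}(\pi)$. If $Z=0$, return $0$.
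> 4. Otherwise evaluate (9) with fresh samples. Each solve uses the same samples at $x$ and $x'$. All evaluations of $\widehat\psi_\xi$ share one further independent sample set.
>
> **Output:** $X_\ell(x):=\dfrac Z\pi C_\ell(x)$, or $Y_\ell(x,x'):=\dfrac Z\pi\big(C_\ell(x)-C_\ell(x')\big)$.

Because of the weight $1/\pi$, a screening error affects variance and cost but causes no bias. No step assumes that an active set has been identified.

### 4.2 The MARC Algorithm

Let $M$ and $B$ be the constants in (14). They depend only on $\mu$ and the constants $L_{f,\cdot}$, $L_{g,\cdot}$, $L_{\Pi,\cdot}$. Set

$$b:=B(L+1)p_L,\qquad \alpha:=\frac{t_L}{4b},\qquad S_\ell:=2^{L-\ell},\qquad m_\ell:=\Big\lceil\frac{p_\ell}{S_\ell\,p_L^2}\Big\rceil.\tag{10}$$

> **Algorithm 2** MARC
>
> **Input:** $x_0$, $w_0$, finest level $L$, horizon $T$.
>
> For $k=0,\dots,T-1$:
> 1. For each $\ell=0,\dots,L$, using independent calls to Algorithm 1:
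>    - if $S_\ell$ divides $k$, let $v_{k,\ell}$ be the average of $m_\ell S_\ell$ copies of $X_\ell(x_k)$;
>    - otherwise, let $v_{k,\ell}$ be $v_{k-1,\ell}$ plus the average of $m_\ell$ copies of $Y_\ell(x_k,x_{k-1})$.
> 2. Let $v_k$ be the projection of $\sum_\ell v_{k,\ell}$ onto $\{v:\|v\|\le M\}$, and set $x_{k+1}=x_k-\alpha v_k$.
>
> **Output:** $\widehat x_T$ drawn uniformly from $x_0,\dots,x_{T-1}$.

Coarse levels are large but vary slowly, so they are refreshed rarely. Fine levels are small and are refreshed often. No context is stored between calls.

## 5 CONVERGENCE AND COMPLEXITY

### 5.1 Convergence and Oracle Complexity of MARC

**Theorem 4 (Expected stationarity for composite CSBO).** *Under Assumptions 1 and 2, for all integers $L\ge0$ and $T\ge1$, Algorithm 2 satisfies*

$$\mathbb E\|\nabla F(\widehat x_T)\|^2\le\frac{8b\Delta}{t_LT}+6b^2.\tag{11}$$

Below, $\widetilde{\mathcal O}$ hides powers of $\log(2\Gamma/\epsilon)$ and constants depending on $\mu,R,\Delta,\nu$ and $L_{f,\cdot},L_{g,\cdot},L_{\Pi,\cdot}$. There is no other dependence on the dimensions or on the context space.

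**Corollary 5 (Iteration and oracle complexity).** *For $\epsilon\in(0,1]$, let $L\ge0$ be the least integer with $(8\Delta+6)b^2\le\epsilon^2$, and let $T=\lceil1/(t_Lp_L)\rceil$. Then $\mathbb E\|\nabla F(\widehat x_T)\|^2\le\epsilon^2$, and the expected costs are as follows.*

| Resource | General $\nu$ | $\nu=1$ |
|---|---|---|
| Outer iterations | $\widetilde{\mathcal O}(\Gamma\epsilon^{-1-1/\nu})$ | $\widetilde{\mathcal O}(\Gamma\epsilon^{-2})$ |
| Contexts | $\widetilde{\mathcal O}(\Gamma\epsilon^{-2-1/\nu})$ | $\widetilde{\mathcal O}(\Gamma\epsilon^{-3})$ |
| Upper gradients and second-order calls | $\widetilde{\mathcal O}(\Gamma\epsilon^{-3}+\Gamma\epsilon^{-1-1/\nu})$ | $\widetilde{\mathcal O}(\Gamma\epsilon^{-3})$ |
| Lower gradients | $\widetilde{\mathcal O}(\Gamma\epsilon^{-2-1/\nu}+\sigma^2\Gamma^3\epsilon^{-1-3/\nu})$ | $\widetilde{\mathcal O}(\Gamma\epsilon^{-3}+\sigma^2\Gamma^3\epsilon^{-4})$ |

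Both results are proved in Appendix E. The second-order count stays at $\widetilde{\mathcal O}(\Gamma\epsilon^{-3})$ for all $\nu\ge\frac12$. For $\nu=1$ and $\sigma=0$, the total count is $\widetilde{\mathcal O}(\Gamma\epsilon^{-3})$, compared with $\widetilde{\mathcal O}(\epsilon^{-4})$ for RCSL-GA without constraints.

To see where the exponent $3$ comes from, take $\nu=\Gamma=1$. Up to logarithms, level $\ell$ has standard deviation at most $t_\ell^{1/2}$ and mean-square Lipschitz constant at most $t_\ell^{-1/2}$. The number of samples needed by recursive variance reduction is governed by their product, which does not grow with $\ell$.

### 5.2 Cost of One Hypergradient

**Corollary 6 (Optimal hypergradient estimation).** *With $L$ and $T$ as in Corollary 5, average $\lceil p_\ell/p_L^2\rceil$ independent copies of $X_\ell(x_0)$ and sum over $\ell$. The result estimates $\nabla F(x_0)$ with mean-square error at most $\epsilon^2$, using $\widetilde{\mathcal O}(\epsilon^{-2}+\sigma^2\Gamma^2\epsilon^{-2/\nu})$ calls in expectation.*

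This matches Theorem 3(i) in $\epsilon$ for every $\nu$, up to logarithms. It is smaller by a factor of order $\epsilon$ than the bound of Theorem 3(ii).

## 6 CONCLUSION

Adapting the correction probability to each context's margin gives stationarity guarantees for CSBO with constrained and nonsmooth lower levels. With margin exponent one, the bounds are better than those of RCSL-GA for the unconstrained problem.

The results have limits. MARC uses inner solves, so it is not a single-loop method, and we have not tested it numerically. It needs $\Gamma$, $\nu$ and $r_\xi$; the last is cheap for boxes but may be expensive for general semialgebraic sets. The margin condition fails if a context of positive probability reaches a kink. Our lower bounds concern hypergradient estimation, and we do not prove that the optimization bounds in Corollary 5 are tight.

## A SUBROUTINES

**Lower solver.** For $a\in(0,1]$, set
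$$K=\Big\lceil\kappa\log\frac{2(R+T)}a\Big\rceil,\qquad n=\frac{16\sigma^2}{\mu^2a^2},\qquad n_i=\max\{1,\lceil nq^{K-1-i}\rceil\}.$$
Starting from $w_0$, $\mathsf{Solve}(x,\xi,a)$ performs

$$y_i=\Pi_\xi(x,w_i),\qquad w_{i+1}=y_i-\frac\tau{n_i}\sum_{j=1}^{n_i}\nabla_2g(x,y_i;\eta_{i,j},\xi),\qquad i=0,\dots,K-1,\tag{12}$$

with independent conditional samples, and returns $(x,w_K)$. The schedule does not depend on $x$.

**Direction.** Draw $N$ with $\mathbb P(N=j)=(1-q)q^j$ for $j\ge0$, and independent conditional samples $\eta',\eta_0,\dots,\eta_N$. Denote these draws by $\zeta$. With $(Q,P)=\mathrm D\Pi_\xi(u)$, set
$$W_0=Q^\top-\tau\nabla^2_{12}g(\bar u;\eta_0,\xi)P^\top,\qquad W_i=q^{-1}\big(I-\tau\nabla^2_{22}g(\bar u;\eta_i,\xi)\big)P^\top\quad(i\ge1),$$
$$\widehat\psi_\xi(u):=\nabla_1f(\bar u;\eta',\xi)+\kappa\,W_0W_1\cdots W_N\nabla_2f(\bar u;\eta',\xi).\tag{13}$$

Evaluation from right to left uses two upper gradients and $N+1$ second-order calls, where $\mathbb E(N+1)=\kappa$.

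## B NOTATION AND REGULARITY BOUNDS

Matrix norms are operator norms. Define

$$
\begin{gathered}
c_0:=1+L_{\Pi,0},\qquad c_1:=2L_{\Pi,1}+4\tau L_{g,2}c_0,\qquad \Lambda:=1+\kappa c_0,\\
M:=1+\Lambda L_{f,0}+2c_0\Lambda L_{f,1}+2\kappa^2c_0c_1L_{f,0},\qquad B:=16M\Lambda.
\end{gathered}\tag{14}
$$

We suppress $\xi$ when it is fixed. Every point $u$ at which $f$ or $g$ is used below has $\bar u\in\mathcal U$.

**Contraction.** Let $\mathcal T(u):=\Pi(u)-\tau\nabla_2G(\bar u)$. On $\mathcal U$ we have $\|I-\tau\nabla^2_{22}g\|\le q$ and $\tau\|\nabla^2_{12}g\|\le\frac12$. The proximal map is nonexpansive in $w$. Integrating along the segment from $\bar u'$ to $\bar u$ therefore gives

$$\|\mathcal T(u)-\mathcal T(u')\|\le q\|w-w'\|+c_0\|x-x'\|.\tag{15}$$

The same bound holds when $G$ is replaced by any average of samples $g$. Since $w^\star=\mathcal T(u^\star)$, the map $w^\star$ is $\kappa c_0$-Lipschitz in $x$, and $u^\star$ is $\Lambda$-Lipschitz.

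**Margin integrals.** For fixed $x$, put
$$\theta_\ell:=\frac{t_\ell}{\max\{t_\ell,\rho(x;\xi)\}}.$$
Since $r\le t_0$, we have $\theta_0=1$. Integrating tail probabilities and using (5) gives

$$
\begin{aligned}
\mathbb E\theta_\ell&\le2^{-\ell}+p_\ell\int_{2^{-\ell}}^1z^{-\nu}\,dz\le(\ell+1)p_\ell,\\
\mathbb E\min\{1,t^2/\rho^2\}&\le(\Gamma t)^\nu\int_0^1z^{-\nu/2}\,dz\le2(\Gamma t)^\nu\qquad(t>0).
\end{aligned}\tag{16}
$$

In particular, $\mathbb E\theta_\ell^2\le2p_\ell$.

## C PROOFS FOR THE STRUCTURAL RESULTS

### C.1 Proof of Proposition 1

Write $d=d_y$. We use two standard facts (Bochnak et al., 1998): sets defined by first-order formulas from semialgebraic data are semialgebraic, and a semialgebraic map is $C^3$ on a dense open set.

We also use the tube bound of Wongkew (1993). Let $\mathcal Z\subset\mathbb R^d$ be the zero set of a nonzero polynomial of degree at most $k$, and let $\mathcal B$ be a ball of radius $R_0$. Then the $t$-neighborhood of $\mathcal Z\cap\mathcal B$ has volume at most $C_d\sum_{j=1}^dk^jt^jR_0^{d-j}$.

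The derivative estimate in Step 2 is a classical device (Gromov, 1987; Kurdyka & Pawłucki, 1997).

*Proof.* **Step 1: the singular set.** The map $\Pi^\beta(v):=\operatorname{prox}_{\tau h(\beta,\cdot)}(v)$ is semialgebraic in $(\beta,v)$. Call $v$ regular if it has a neighborhood on which $\Pi^\beta$ is $C^3$ and, for each entry $\phi$ of $\mathrm D\Pi^\beta$ and each $i$, the function $\partial_i^2\phi$ has constant sign in $\{-,0,+\}$. Let $\Sigma_\beta$ be the set of nonregular points. It is closed and has empty interior. The set $\{(\beta,v):v\in\Sigma_\beta\}$ is semialgebraic.

Describe this last set by sign conditions on finitely many polynomials in $(\beta,v)$. For fixed $\beta$, let $\mathcal Z_\beta$ be the zero set of the product of those that do not vanish identically in $v$. Off $\mathcal Z_\beta$ all signs are locally constant, so a point of $\Sigma_\beta\setminus\mathcal Z_\beta$ would be interior to $\Sigma_\beta$. Hence $\Sigma_\beta\subseteq\mathcal Z_\beta$, and the degree is bounded uniformly in $\beta$.

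**Step 2: part (i).** Let $\varsigma(v):=\min\{1,\operatorname{dist}(v,\Sigma_\beta)\}$, and take a regular $v$. On the segment $v+(-\varsigma(v),\varsigma(v))e_i$, each entry $\phi$ is convex or concave, and $|\phi|\le1$ by nonexpansiveness. Comparing its derivative with its difference quotients gives $|\partial_i\phi(v)|\le2/\varsigma(v)$.

If $\|v-v'\|\le\varsigma(v)/2$, then $\varsigma\ge\varsigma(v)/2$ on $[v,v']$. Integration and the Frobenius bound give
$$\varsigma(v)\,\|\mathrm D\Pi^\beta(v)-\mathrm D\Pi^\beta(v')\|\le4d^{3/2}\|v-v'\|.$$
For any other regular $v'$, this follows from $\|\mathrm D\Pi^\beta\|\le1$.

Now $\Pi_\xi(x,w)=Ex+\Pi^\beta(w-Ex)$, which is $\bar E$-Lipschitz in $x$ because $I-\Pi^\beta$ is nonexpansive. Its Jacobian is $((I-\mathrm D\Pi^\beta)E,\ \mathrm D\Pi^\beta)$. Thus $r_\xi(x,w):=\varsigma(w-Ex)/(1+\bar E)$ is $1$-Lipschitz and satisfies (4) with the stated constant.

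**Step 3: part (ii).** Fix $x$ and $\xi_0$. The fixed-point equation has the form $w^\star=\mathcal T^0(w^\star)+\tau c$, where $\mathcal T^0$ does not depend on $c$. Consider two values of $c$ with difference $\delta c$, and let $\delta w$ be the difference of their solutions. By (15),

$$\|\delta w-\tau\,\delta c\|\le q\|\delta w\|,\qquad\text{so}\qquad\mu\|\delta w\|\le\|\delta c\|\le(2/\tau)\|\delta w\|.\tag{17}$$

All possible $w^\star$ therefore lie in a ball whose radius does not depend on $x$ or $\xi_0$.

For $t<1/(1+\bar E)$, the event $\rho\le t$ places $w^\star-Ex$ within $(1+\bar E)t$ of $\mathcal Z_\beta$. By the tube bound, such $w^\star$ form a set of volume at most $Ct$. The map $w^\star\mapsto c$ is $(2/\tau)$-Lipschitz, so the corresponding $c$ form a set of volume at most $C't$. Hölder's inequality bounds its probability by $\varrho(C't)^{1-1/s}$. Taking $\Gamma\ge1+\bar E$ large enough proves (5) for all $t$.

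**Step 4: part (iii).** The proximal map is separable, with at most two breakpoints per coordinate and slopes in $\{0,1\}$. Let $r_\xi$ be the least distance from a coordinate $w_i$ to one of its breakpoints, capped at $1$. The Jacobian is constant on the open ball of radius $r_\xi(u)$ about $u$, and any two Jacobians differ by at most $1$. So (4) holds with $L_{\Pi,1}=1$.

Squaring the first inequality in (17) gives $\langle\delta w,\delta c\rangle\ge\frac\tau2\|\delta c\|^2$. With the other coordinates of $c$ fixed, $w_i^\star$ thus increases in $c_i$ at rate at least $\tau/2$. It lies within $t$ of a given breakpoint only for $c_i$ in an interval of length at most $4t/\tau$. A union bound over $2d$ breakpoints finishes the proof. □

### C.2 Proof of Proposition 2

*Proof.* Fix $x$. By (5), $\rho(x;\xi)>0$ almost surely. For such a context, expand $y^\star=\Pi(x,y^\star-\tau\nabla_2G(x,y^\star))$ under an increment $\delta x$. Since $y^\star$ is Lipschitz,
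$$\delta y=Q\,\delta x+P\big((I-\tau H)\delta y-\tau A^\top\delta x\big)+o(\|\delta x\|).$$
We have $\|P(I-\tau H)\|\le q<1$. Hence $y^\star$ is differentiable at $x$, with Jacobian $(I-P(I-\tau H))^{-1}(Q-\tau PA^\top)$. By the chain rule, $F_\xi:=f_\xi(\cdot,y^\star(\cdot;\xi))$ has gradient $\psi_\xi(u^\star)$ at $x$.

The functions $F_\xi$ are Lipschitz uniformly in $\xi$. Dominated convergence, applied to their normalized first-order remainders along any sequence $\delta x\to0$, proves the claim. □

### C.3 Proof of Theorem 3

*Proof.* **Step 1: the two distributions.** Let $\gamma=4\epsilon$ and $t=\gamma^{1/\nu}$. Take independent $V\sim\mathrm{Bernoulli}(\gamma)$ and $U\sim\mathrm{Unif}[0,1]$. Under $\mathbb P_\pm$, set $\xi=\pm tU$ if $V=1$, and $\xi=2+U$ otherwise.

Assumption 1 holds on $\mathbb R^2$ with $\mu=\sigma=1$ and $\tau=\frac14$. The point $w^\star$ equals $x+\xi$ when this is positive and $(x+\xi)/4$ otherwise. Take $x_0=w_0=0$, $R=3$ and $r_\xi(x,w)=\min\{1,|w|\}$, so that $L_{\Pi,0}=0$ and $L_{\Pi,1}=1$.

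An interval of length $a\le1$ has probability at most $a+\gamma\min\{1,a/t\}\le2a^\nu$. For $z<1$, the event $\rho\le z$ confines $\xi$ to an interval of length $5z$. Thus (5) holds with $\Gamma=5\cdot2^{1/\nu}$.

**Step 2: reduction to testing.** Since $F'(0)=2\mathbb P(\xi>0)-1$, the two derivatives differ by $2\gamma$. By Markov's inequality, choosing the one nearer to the estimate errs with probability at most $\frac1{16}$ under each distribution. The two transcript laws have total variation distance at least $\frac78$. By Pinsker's inequality, their relative entropy exceeds $1$.

**Step 3: information per sample.** Let $n_i$ be the number of samples drawn from context $i$. We may assume $\mathbb E_+\sum_in_i<\infty$. Add all pairs $(V_i,U_i)$ to the transcript. This cannot decrease relative entropy, and their law is the same under both signs.

Given these pairs and the past, a new sample from context $i$ is Gaussian with unit variance, and its two possible means differ by at most $2tV_i$. The chain rule for relative entropy gives
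$$1\le2t^2\,\mathbb E_+\sum_in_iV_i.$$
Using $V_i\le1$ proves (i). If the $n_i$ are independent of the contexts, the expectation equals $\gamma\,\mathbb E_+\sum_in_i$, which proves (ii). □

## D CORRECTION MODULES AND AUXILIARY BOUNDS

In this appendix, $x$ and $x'$ are points of $\mathcal X:=\{x:\Lambda\|x-x_0\|\le T\}$ at which the subroutines may be called. We write $\|\cdot\|_{L^2}$ for the root-mean-square norm conditional on $\xi$, and $\|\cdot\|_\zeta$ when only $\zeta$ is averaged. The quantities $u^\star$, $\rho$ and $\theta_\ell$ refer to $x$.

### D.1 The Lower Solver

**Lemma 7.** *The output $u(x)$ of $\mathsf{Solve}(x,\xi,a)$ satisfies $\|u(x)-u^\star\|_{L^2}\le a$. With common samples, $\|u(x)-u(x')\|\le\Lambda\|x-x'\|$ pathwise. The solver uses at most $K+16\kappa\sigma^2/(\mu a)^2$ lower gradients.*

*Proof.* The initial error is at most $R+T$. By (15) and Minkowski's inequality,
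$$\|w_{i+1}-w^\star\|_{L^2}\le q\|w_i-w^\star\|_{L^2}+\tau\sigma/\sqrt{n_i}.$$
After $K$ steps, the initial error contributes at most $e^{-K/\kappa}(R+T)\le a/2$. The noise contributes nothing if $\sigma=0$. Otherwise, since $1-\sqrt q\ge\mu\tau/2$, it contributes at most
$$\frac{\tau\sigma}{\sqrt n}\sum_{j\ge0}q^{j/2}\le\frac{2\sigma}{\mu\sqrt n}=\frac a2.$$
The sample version of (15) and induction give $\|w_i(x)-w_i(x')\|\le\kappa c_0\|x-x'\|$. Finally, $\sum_in_i\le K+\kappa n$. □

### D.2 The Damped Direction

**Lemma 8.** *If $r(u),r(u')>0$, then $\mathbb E_\zeta\widehat\psi(u)=\psi(u)$ and*

$$\|\widehat\psi(u)\|_\zeta\le M,\qquad r(u)\,\|\widehat\psi(u)-\widehat\psi(u')\|_\zeta\le M\|u-u'\|.\tag{18}$$

*Whether or not $r(u)$ and $r(u')$ are positive,*

$$\|\Psi_\ell(u)-\Psi_\ell(u')\|_\zeta\le\frac{2M\|u-u'\|}{\max\{t_\ell,r(u),r(u')\}}.\tag{19}$$

*Proof.* **Step 1: mean and size.** We have $\kappa\,\mathbb P(N=j)\,q^{-j}=1$. By independence, the mean of (13) is therefore (6), with the inverse expanded as a Neumann series. Also $\|W_0\|\le c_0$ and $\|W_i\|\le1$ for $i\ge1$. Hence $\|\widehat\psi(u)\|_\zeta\le\Lambda L_{f,0}\le M$.

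**Step 2: variation.** Put $s=\|u-u'\|/r(u)$, so that $s\ge\|u-u'\|$. Then $\|\bar u-\bar u'\|\le2c_0s$. By (4), $P$ and $Q$ each change by at most $L_{\Pi,1}s$ between $u$ and $u'$. Since $q\ge\frac12$, each factor $W_i$ changes by at most $c_1s$. Their product thus changes by at most $c_0(N+1)c_1s$.

The variable $N$ is independent of $\eta'$, and $\mathbb E(N+1)^2=(1+q)\kappa^2\le4\kappa^2$. Consequently,
$$\|\widehat\psi(u)-\widehat\psi(u')\|_\zeta\le\big(2c_0\Lambda L_{f,1}+2\kappa^2c_0c_1L_{f,0}\big)s\le Ms.$$

**Step 3: damping.** By symmetry assume $r(u)\ge r(u')$, and put $m=\max\{t_\ell,r(u)\}$. The damping factor at $u$ is $\chi=r(u)/m$. The factor $\chi'$ at $u'$ satisfies $r(u')/m\le\chi'\le\chi$, so $0\le\chi-\chi'\le\|u-u'\|/m$. If $r(u')>0$, write
$$\Psi_\ell(u)-\Psi_\ell(u')=\chi\big(\widehat\psi(u)-\widehat\psi(u')\big)+(\chi-\chi')\widehat\psi(u').$$
By (18), each term has norm at most $M\|u-u'\|/m$. If $r(u')=0$, then $r(u)\le\|u-u'\|$, and $\|\Psi_\ell(u)\|_\zeta\le M\chi$ gives the claim. □

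### D.3 Screening

**Lemma 9.** *Algorithm 1 satisfies $\mathbb P(J\ge j)\le12p_j$ for $0\le j\le\ell$, and*

$$\mathbb E\pi\le12(\ell+1)p_\ell,\qquad\mathbb E[\theta_\ell^2/\pi]\le3(\ell+1)p_\ell.\tag{20}$$

*Proof.* For the analysis, generate $\widehat u_j$ for all $j<\ell$, and let $e_j=\|\widehat u_j-u^\star\|$. Then $|r(\widehat u_j)-\rho|\le e_j$, and Lemma 7 gives $\mathbb E[e_j^2\mid\xi]\le t_jt_\ell\le t_j^2$.

**Step 1: late stopping.** For $j\ge1$, the event $J\ge j$ implies $\rho\le2t_{j-1}+e_{j-1}$. The right side has conditional $L^2$ norm at most $3t_{j-1}=6t_j$. By Markov's inequality and (16),
$$\mathbb P(J\ge j)\le\mathbb E\min\{1,(6t_j)^2/\rho^2\}\le12p_j.$$
The case $j=0$ is trivial. Since $2^{j-\ell}p_j\le p_\ell$ for $j\le\ell$, summing over the values of $J$ bounds $\mathbb E\pi$.

**Step 2: early stopping.** If $J=\ell$ or $t_J\le\rho$, then $1/\pi\le1/\theta_\ell$. If $J=j<\ell$ and $t_j>\rho$, then $e_j>t_j$, which has conditional probability at most $t_\ell/t_j$. On that event $1/\pi=t_j/t_\ell$. Each such $j$ thus contributes at most $1$, and
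$$\mathbb E[1/\pi\mid\xi]\le1/\theta_\ell+\ell.$$
Multiplying by $\theta_\ell^2$ and applying (16) gives $\mathbb E[\theta_\ell^2/\pi]\le(\ell+1)p_\ell+2\ell p_\ell$. □

### D.4 Bias, Variance and Smoothness of the Levels

**Lemma 10.** *Let $\bar C_\ell(x):=\mathbb EC_\ell(x)$. Then $\mathbb EX_\ell(x)=\bar C_\ell(x)$ and $\mathbb EY_\ell(x,x')=\bar C_\ell(x)-\bar C_\ell(x')$. Moreover,*

$$\Big\|\sum_{\ell=0}^L\bar C_\ell(x)-\nabla F(x)\Big\|\le b,\tag{21}$$

$$\mathbb E\|X_\ell(x)\|^2\le B^2(L+1)p_\ell,\qquad\mathbb E\|Y_\ell(x,x')\|^2\le B^2(L+1)p_\ell\frac{\|x-x'\|^2}{t_\ell^2}.\tag{22}$$

*Proof.* **Step 1: approximation.** Let $e=\|u_\ell(x)-u^\star\|$, so that $\|e\|_{L^2}\le t_\ell$. The draws $\zeta$ are independent of the solver. Hence (19) gives $\|\Psi_\ell(u_\ell(x))-\Psi_\ell(u^\star)\|_{L^2}\le2M\theta_\ell$. The damping at $u^\star$ is active only when $\rho<t_\ell$, in which case $\theta_\ell=1$. Therefore

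$$\|\Psi_\ell(u_\ell(x))-\widehat\psi(u^\star)\|_{L^2}\le3M\theta_\ell.\tag{23}$$

The means telescope to $\sum_\ell\bar C_\ell(x)=\mathbb E\Psi_L(u_L(x))$. By Proposition 2, (23) and (16), the bias is at most $3M(L+1)p_L\le b$.

Since $\theta_{\ell-1}\le2\theta_\ell$, (23) also gives $\|C_\ell(x)\|_{L^2}\le9M\theta_\ell$ for $\ell\ge1$. This holds for $\ell=0$ as well, by (18) and $\theta_0=1$.

**Step 2: increments.** Because $r$ is $1$-Lipschitz,
$$\max\{t_\ell,\rho\}\le(1+e/t_\ell)\max\{t_\ell,r(u_\ell(x))\}.$$
Combine this with (19), the pathwise bound of Lemma 7, and $\|1+e/t_\ell\|_{L^2}\le2$. We obtain
$$\|\Psi_\ell(u_\ell(x))-\Psi_\ell(u_\ell(x'))\|_{L^2}\le\frac{4M\Lambda\|x-x'\|}{\max\{t_\ell,\rho\}}.$$
The bound for level $\ell-1$ is no larger. Thus
$$\|C_\ell(x)-C_\ell(x')\|_{L^2}\le8M\Lambda\,\theta_\ell\,\|x-x'\|/t_\ell.$$
Only the margin at $x$ appears, so screening at one endpoint suffices.

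**Step 3: reweighting.** Given $\xi$, the pair $(\pi,Z)$ is independent of the samples defining $C_\ell$. Also $\mathbb E[Z/\pi\mid\xi]=1$ and $\mathbb E[Z^2/\pi^2\mid\xi]=\mathbb E[1/\pi\mid\xi]$. This proves the identities for the means. Together with (20), it gives (22) with $243M^2$ and $192M^2\Lambda^2$ in place of $B^2$. Both are at most $B^2=256M^2\Lambda^2$. □

## E CONVERGENCE PROOFS

### E.1 Proof of Theorem 4

*Proof.* Set $L_F:=b/t_L$, so that $\alpha=1/(4L_F)$. Since $t_L\le p_L$, each step has length at most $\alpha M\le1/\Lambda$. All iterates therefore lie in $\mathcal X$, and Appendix D applies.

**Approximate smoothness.** Proposition 2 and (18) give $\|\nabla F\|\le M$. For arbitrary $x,x'$, put $s=\|x-x'\|$. The same results and (16) give

$$
\|\nabla F(x)-\nabla F(x')\|\le\mathbb E\min\Big\{2M,\frac{M\Lambda s}{\rho}\Big\}\le2M\Lambda\Big(1+\frac s{t_L}\Big)\mathbb E\theta_L\le b+L_Fs.\tag{24}
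$$

**Tracking error.** Let $\mathcal F_k$ be the history before the calls at iteration $k$. It determines $x_0,\dots,x_k$. Let $\varepsilon_{k,\ell}$ be the level-$\ell$ batch average at that iteration minus its conditional mean given $\mathcal F_k$. These variables are martingale differences in $k$ and are conditionally independent across $\ell$. They are therefore pairwise orthogonal in $L^2$.

Let $k_\ell$ be the largest multiple of $S_\ell$ not exceeding $k$. By Lemma 10,
$$v_{k,\ell}-\bar C_\ell(x_k)=\sum_{i=k_\ell}^k\varepsilon_{i,\ell}.$$
Use (22), $m_\ell\ge p_\ell/(S_\ell p_L^2)$ and $t_\ell=S_\ell t_L$. At a refresh step and at any other step, respectively,
$$\mathbb E\|\varepsilon_{i,\ell}\|^2\le\frac{b^2}{L+1},\qquad\mathbb E\|\varepsilon_{i,\ell}\|^2\le\frac{L_F^2}{(L+1)S_\ell}\,\mathbb E\|x_i-x_{i-1}\|^2.$$

Each $\varepsilon_{i,\ell}$ appears for at most $S_\ell$ values of $k$. Write $\mathcal V:=\sum_{k<T}\mathbb E\|v_k\|^2$. Summing over iterations and over the $L+1$ levels gives
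$$\sum_{k<T}\mathbb E\Big\|\sum_\ell\big(v_{k,\ell}-\bar C_\ell(x_k)\big)\Big\|^2\le Tb^2+L_F^2\alpha^2\mathcal V=Tb^2+\frac{\mathcal V}{16}.$$
Projection onto a ball containing $\nabla F(x_k)$ cannot increase the distance to it. Adding the bias (21) yields

$$\sum_{k<T}\mathbb E\|v_k-\nabla F(x_k)\|^2\le4Tb^2+\frac{\mathcal V}8.\tag{25}$$

**Descent.** Integrating (24) along a step gives
$$F(x_{k+1})\le F(x_k)-\alpha\langle\nabla F(x_k),v_k\rangle+\alpha b\|v_k\|+\frac\alpha8\|v_k\|^2.$$
Expand the inner product by polarization and use $b\|v_k\|\le b^2+\frac14\|v_k\|^2$. Then
$$\|\nabla F(x_k)\|^2\le\frac2\alpha\big(F(x_k)-F(x_{k+1})\big)+\|v_k-\nabla F(x_k)\|^2-\frac14\|v_k\|^2+2b^2.$$
Take expectations, sum over $k$ and apply (25):
$$\sum_{k<T}\mathbb E\|\nabla F(x_k)\|^2\le\frac{2\Delta}\alpha+6Tb^2-\frac{\mathcal V}8.$$
Dropping the last term and dividing by $T$ proves (11). □

### E.2 Proof of Corollary 5

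*Proof.* **Accuracy.** We have $1/(t_LT)\le p_L\le b$, so the right side of (11) is at most $(8\Delta+6)b^2\le\epsilon^2$. If $L\ge1$, minimality gives $2^{\nu L}=\mathcal O(L/\epsilon)$. Hence
$$L=\mathcal O(\log(2/\epsilon)),\qquad2^L=\widetilde{\mathcal O}(\epsilon^{-1/\nu}),\qquad2^L\le T\le2\Gamma2^{(1+\nu)L}=\widetilde{\mathcal O}(\Gamma\epsilon^{-1-1/\nu}).$$

**Cost of one correction.** Every requested accuracy satisfies $a\ge t_L$. By Lemma 7, a solve thus costs $\widetilde{\mathcal O}(1+\sigma^2/a^2)$ lower gradients. Screening stage $j$ is reached with probability at most $12p_j$, and $p_j/t_j\le p_\ell/t_\ell$. The expected screening cost is therefore
$$\sum_{j<\ell}12p_j\,\widetilde{\mathcal O}\Big(1+\frac{\sigma^2}{t_jt_\ell}\Big)=\widetilde{\mathcal O}\Big(1+\frac{\sigma^2p_\ell}{t_\ell^2}\Big).$$

The last step of Algorithm 1 is reached with probability $\mathbb E\pi=\widetilde{\mathcal O}(p_\ell)$. It uses at most four solves with $a\ge t_\ell$ and four evaluations of (13). In expectation, one level-$\ell$ call thus uses

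$$\widetilde{\mathcal O}\big(1+\sigma^2\Gamma^22^{(2-\nu)\ell}\big)\ \text{lower gradients}\quad\text{and}\quad\widetilde{\mathcal O}(2^{-\nu\ell})\ \text{other oracle calls}.\tag{26}$$

These bounds are uniform in the query points, so they also hold conditionally on $\mathcal F_k$.

**Number of corrections.** Since $S_\ell\le T$, level $\ell$ makes at most $m_\ell S_\ell\lceil T/S_\ell\rceil+m_\ell T\le3Tm_\ell$ calls to Algorithm 1. By (10),

$$3Tm_\ell\le3T+6\Gamma2^{3\nu L}2^{(1-\nu)\ell}=\widetilde{\mathcal O}\big(\Gamma\epsilon^{-1-1/\nu}+\Gamma\epsilon^{-3}2^{(1-\nu)\ell}\big).\tag{27}$$

Each call draws one context. Summing (27) over levels gives $\widetilde{\mathcal O}(\Gamma\epsilon^{-2-1/\nu})$ contexts.

By (26), every call uses $\widetilde{\mathcal O}(1+\sigma^2\Gamma^2\epsilon^{1-2/\nu})$ lower gradients in expectation. Multiplying by the number of contexts gives the lower-gradient bound.

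For upper gradients and second-order calls, multiply (27) by $2^{-\nu\ell}$ and sum:
$$\widetilde{\mathcal O}\big(\Gamma\epsilon^{-1-1/\nu}+\Gamma\epsilon^{-3}\max\{1,2^{(1-2\nu)L}\}\big)=\widetilde{\mathcal O}\big(\Gamma\epsilon^{-3}+\Gamma\epsilon^{-1-1/\nu}\big).\qquad\square$$

### E.3 Proof of Corollary 6

*Proof.* By (22), each level contributes variance at most $b^2/(L+1)$. With the bias (21), the mean-square error is at most $2b^2\le\epsilon^2$.

Level $\ell$ makes at most $2p_\ell/p_L^2$ calls. Since $p_\ell^24^\ell$ is nondecreasing in $\ell$, (26) bounds the expected total by
$$\sum_{\ell=0}^L\frac{2p_\ell}{p_L^2}\,\widetilde{\mathcal O}\big(1+\sigma^2\Gamma^2p_\ell4^\ell\big)=\widetilde{\mathcal O}\big(p_L^{-2}+\sigma^2\Gamma^24^L\big)=\widetilde{\mathcal O}\big(\epsilon^{-2}+\sigma^2\Gamma^2\epsilon^{-2/\nu}\big).\qquad\square$$
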